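# A Short Proof of the Tapia–Whitley Theorem on the Order of the Projected Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tapia and Whitley studied Newton's method for the real symmetric eigenvalue problem, with the eigenvector estimate scaled to unit 2-norm after every step. They showed that if the eigenvalue estimates converge to an eigenvalue, simple or multiple, without ever reaching it, then the eigenvalue estimates and the eigenvector estimates each converge with q-order $1+\sqrt2$. We give a short, self-contained proof. Two exact identities express the errors after a step in terms of the errors before it. They force the eigenvalue error to stay comparable to the $\sqrt2$ power of the eigenvector error, and both orders follow at once. Under the same hypotheses, a brief further argument gives both asymptotic error constants. The constant for the eigenvector is 1.

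## 1 Introduction

Peters and Wilkinson (1979) related inverse iteration for a real symmetric matrix $A$ to Newton's method for the system

$$
(A-\lambda I)x=0,\qquad \tfrac12(1-x^Tx)=0. \tag{1}
$$

From a unit vector $x_k$ and a scalar $\lambda_k$, the Projected Newton Method computes the Newton correction

$$
\begin{pmatrix}A-\lambda_kI&-x_k\\-x_k^T&0\end{pmatrix}
\begin{pmatrix}\Delta x\\ \Delta\lambda\end{pmatrix}
=-\begin{pmatrix}(A-\lambda_kI)x_k\\0\end{pmatrix} \tag{2}
$$

and sets

$$
x_{k+1}=\frac{x_k+\Delta x}{\|x_k+\Delta x\|},\qquad \lambda_{k+1}=\lambda_k+\Delta\lambda. \tag{3}
$$

All norms are 2-norms. We say that the iteration is *defined* if the matrix in (2) is nonsingular for every $k$.

Near a simple eigenvalue, the usual Newton theory gives quadratic convergence. Tapia and Whitley (1987) found the better order $1+\sqrt2$, for $x_k$ and $\lambda_k$ separately, whenever $\lambda_k$ tends to an eigenvalue without reaching it. Theirs is the only proof of this theorem known to us. It compares the eigenvalue error with the product of two successive eigenvector errors, by way of trigonometric identities and resolvent bounds. It then derives a three-term relation for each error sequence and unrolls that relation into a product of powers.

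The proof in §2 compares each eigenvalue error with the preceding *eigenvalue* error instead. The two errors then obey a one-step system, and a bound on a single ratio settles both orders. No three-term relations or trigonometric manipulations are needed. In §3 we illustrate the argument on a $2\times2$ matrix.

Several ingredients are borrowed. Equations (4) and (5) below appear in Tapia and Whitley's paper. So does the measurement of the eigenvector error by a tangent, for which they follow Parlett (1980). The contraction factor $\sqrt2-1$ also underlies their lemma. Taking logarithms of an error recurrence is familiar from the secant method, and Potra (1989) gives general criteria for exact q-order. For related iterations with variable shifts and their history, see Crandall (1951), Osborne (1978), and Tapia, Dennis and Schäfermeyer (2018). We have not compared our error relations with those three works and claim no priority over them. No result from any of these sources is assumed below.

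We first rewrite the step. The two block rows of (2) say that

$$
(A-\lambda_kI)(x_k+\Delta x)=(\Delta\lambda)x_k,\qquad x_k^T(x_k+\Delta x)=1 .
$$

The second equation gives $\|x_k+\Delta x\|\ge1$. Dividing both equations by this norm, we get

$$
(A-\lambda_kI)x_{k+1}=c_k(\lambda_{k+1}-\lambda_k)\,x_k,\qquad c_k=x_k^Tx_{k+1}\in(0,1]. \tag{4}
$$

The inner product of (4) with $x_k$ is

$$
\lambda_{k+1}\,x_k^Tx_{k+1}=x_k^TAx_{k+1}. \tag{5}
$$

## 2 Main result

We write $a_k\asymp b_k$ if $a_k/b_k$ lies between two positive constants for all large $k$, and $a_k\sim b_k$ if $a_k/b_k\to1$. A convergent sequence with errors $e_k$ has q-order $p$ if $e_{k+1}=O(e_k^p)$. We prove the stronger relation $e_{k+1}\asymp e_k^p$, which also excludes every higher order.

**Lemma** *If positive sequences $a_k$ and $b_k$ satisfy*

$$
a_{k+1}\asymp a_kb_k^2,\qquad b_{k+1}\asymp a_kb_k, \tag{6}
$$

*then $a_{k+1}\asymp a_k^{1+\sqrt2}$ and $b_{k+1}\asymp b_k^{1+\sqrt2}$. The same holds with $\sim$ in place of $\asymp$ throughout.*

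**Proof.** Let $t_k=\log\bigl(a_k/b_k^{\sqrt2}\bigr)$. By (6),

$$
t_{k+1}=(1-\sqrt2)\,t_k+O(1).
$$

Since $|1-\sqrt2|<1$, the sequence $t_k$ is bounded. Thus $a_k\asymp b_k^{\sqrt2}$, and substitution in (6) gives both conclusions. With $\sim$ in place of $\asymp$, the term $O(1)$ becomes $o(1)$. Then $t_k\to0$, and the same substitution applies. □

**Theorem** (Tapia and Whitley) *Let $A$ be a real symmetric matrix and let $\|x_0\|=1$. Suppose that the iteration (2)–(3) from $(x_0,\lambda_0)$ is defined, that $\lambda_k$ converges to an eigenvalue $\lambda_*$, and that $\lambda_k\ne\lambda_*$ for all $k$. Then $x_k$ converges to a unit eigenvector $x_*$ for $\lambda_*$, and*

$$
|\lambda_{k+1}-\lambda_*|\asymp|\lambda_k-\lambda_*|^{1+\sqrt2},\qquad
\|x_{k+1}-x_*\|\asymp\|x_k-x_*\|^{1+\sqrt2}.
$$

*In particular, each sequence converges with q-order $1+\sqrt2$.*

**Remark.** The eigenvalue may be multiple, and the starting pair need not be close to a solution. The original statement also requires the iteration to be defined, since it is written with the inverse of the matrix in (2).

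**Proof.** Subtracting $\lambda_*I$ from $A$ and $\lambda_*$ from every $\lambda_k$ leaves (2) unchanged, so we may take $\lambda_*=0$. Let $S$ be the null space of $A$. By symmetry, $A$ maps $S^\perp$ invertibly onto itself. We first find the limit of $x_k$, and then verify (6).

By (4), $Ax_k\to0$. Hence the component of $x_k$ in $S^\perp$ tends to zero, and its component $p_k$ in $S$ satisfies $\|p_k\|\to1$. Because $\lambda_k\neq0$, projecting (4) onto $S$ shows that $p_{k+1}$ is a multiple of $p_k$. Therefore $|p_k^Tp_{k+1}|\to1$. As $p_k^Tp_{k+1}=c_k+o(1)$ with $c_k>0$, the multiple is eventually positive. So for all large $k$, which are the only $k$ considered from here on, $p_k/\|p_k\|$ is a fixed unit vector $x_*\in S$. Thus $x_k\to x_*$, and

$$
\frac{x_k}{\|p_k\|}=x_*+w_k,\qquad w_k\in S^\perp,\quad w_k\to0 .
$$

By (4), the vector $(A-\lambda_kI)(x_*+w_{k+1})$ is a multiple of $x_*+w_k$. The components along $x_*$ show that the multiple is $-\lambda_k$. Hence

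$$
(A-\lambda_kI)w_{k+1}=-\lambda_kw_k. \tag{7}
$$

Equation (5) is unaffected by rescaling $x_k$ and $x_{k+1}$. Together with (7) it gives

$$
\lambda_{k+1}\bigl(1+w_k^Tw_{k+1}\bigr)=w_k^TAw_{k+1}
=-\lambda_k\bigl(\|w_k\|^2-w_k^Tw_{k+1}\bigr). \tag{8}
$$

Since $\lambda_{k+1}\ne0$, this shows that $w_k\ne0$.

On $S^\perp$ the operators $A-\lambda_kI$ converge to an invertible operator, so (7) yields

$$
\|w_{k+1}\|\asymp|\lambda_k|\,\|w_k\|. \tag{9}
$$

In particular $w_k^Tw_{k+1}=o(\|w_k\|^2)$, and (8) yields

$$
\lambda_{k+1}\sim-\lambda_k\|w_k\|^2. \tag{10}
$$

The Lemma now applies with $a_k=|\lambda_k|$ and $b_k=\|w_k\|$. Finally, $\|x_k-x_*\|\sim\|w_k\|$, because these are the chord and the tangent of the angle between $x_k$ and $x_*$, and this angle tends to zero. □

That completes the proof of the Tapia–Whitley theorem. The same two identities also determine the asymptotic error constants.

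**Corollary** *Assume the hypotheses of the Theorem. Let $g$ be the least distance from $\lambda_*$ to another eigenvalue whose eigenspace is not orthogonal to $x_0$. Then $\lambda_k-\lambda_*$ eventually alternates in sign, and*

$$
\lim_{k\to\infty}\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|^{1+\sqrt2}}=1,\qquad
\lim_{k\to\infty}\frac{|\lambda_{k+1}-\lambda_*|}{|\lambda_k-\lambda_*|^{1+\sqrt2}}=g^{-\sqrt2}.
$$

**Proof.** Again take $\lambda_*=0$. The alternation follows from (10).

For every $k\ge0$ we have $\lambda_{k+1}\neq\lambda_k$. Otherwise $(x_{k+1},\lambda_{k+1})$ would be an eigenpair by (4), and the iteration would stay there, forcing $\lambda_{k+1}=\lambda_*$. It follows that no $\lambda_k$ is an eigenvalue. Indeed, a corresponding eigenvector $v$ would be orthogonal to $x_k$ by (4), and $(v,0)$ would be a null vector of the matrix in (2).

Let $P_\mu$ be the orthogonal projector onto the eigenspace of an eigenvalue $\mu$. By (4) and these two observations, $P_\mu x_k\ne0$ if and only if $P_\mu x_0\ne0$. Since $w_k\ne0$ for large $k$, the number $g$ exists.

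Choose $\nu$ with $|\nu|=g$ and $P_\nu x_0\ne0$. If $|\mu|<g$, then $P_\mu w_k=0$. If $|\mu|>g$, then by (7) each step multiplies $\|P_\mu w_k\|/\|P_\nu w_k\|$ by

$$
\frac{|\nu-\lambda_k|}{|\mu-\lambda_k|}\longrightarrow\frac{g}{|\mu|}<1,
$$

so $\|P_\mu w_k\|=o(\|w_k\|)$. Only the eigenvalues $\pm g$ contribute in the limit, and therefore $\|(A-\lambda_kI)w_{k+1}\|\sim g\|w_{k+1}\|$.

By (7), relation (9) sharpens to $\|w_{k+1}\|\sim|\lambda_k|\,\|w_k\|/g$. This and (10) allow us to apply the $\sim$ form of the Lemma with $a_k=|\lambda_k|/g$ and $b_k=\|w_k\|$, which gives both limits. □

## 3 Conclusion

The system (6) explains the order: its matrix of exponents $\left(\begin{smallmatrix}1&2\\1&1\end{smallmatrix}\right)$ has eigenvalues $1\pm\sqrt2$. The larger eigenvalue is the order of convergence. The smaller one has modulus less than one, and it keeps the two errors in fixed relation to each other.

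In two dimensions this description is exact. Let $A=\operatorname{diag}(0,1)$, let $x_k$ be a multiple of $(1,w_k)^T$, and put $z_k=\lambda_k/(\lambda_k-1)$. Then (7) and (8) become

$$
z_{k+1}=-z_kw_k^2,\qquad w_{k+1}=z_kw_k .
$$

This case also shows why our proof fixes the sign of $x_*$ from the late iterates. With $x_0=(1,4)^T/\sqrt{17}$ and $\lambda_0=1/9$, the pairs $(z_k,w_k)$ are

$$
(-\tfrac18,4),\quad(2,-\tfrac12),\quad(-\tfrac12,-1),\quad(\tfrac12,\tfrac12),\quad(-\tfrac18,\tfrac14),\ \dots
$$

Since $x_k^Tx_{k+1}>0$, the first component of the iterate changes sign exactly when $1+w_kw_{k+1}<0$. Here that happens only for $k=0$, so $x_k\to(-1,0)^T$. The original proof takes $x_*$ to be the normalized projection of $x_0$ onto the eigenspace, which in this example is $(1,0)^T$. That choice is correct only up to sign, but the statement of the theorem is unaffected.
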